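# Generalized gradients of two-level value functions under fiberwise calmness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value functions of optimistic and pessimistic bilevel programs with locally Lipschitz data and operator constraints. The known first-order sensitivity theorem needs calmness jointly in the upper- and lower-level variables, and its subdifferential estimate can be the whole space. We require only a linear error bound for the lower-level problem at almost every fixed parameter $x\in\mathbb R^n$, with no uniformity in $x$. A multiplier system at a single lower-level solution then holds almost everywhere. If the exceptional parameters have $\sigma$-finite $(n-1)$-dimensional measure, continuity of the value function and essential boundedness of the solutions of this system imply Lipschitz continuity. In three cases, including that of definable data, these conditions are also necessary and the system yields the Clarke subdifferential exactly. Under the hypotheses of the known theorem we also sharpen its pointbased estimate.

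**Keywords.** bilevel programming, two-level value functions, error bounds, generalized gradients, optimality conditions

**AMS subject classifications.** 49J52, 49K40, 90C26, 90C31

## 1. Introduction

The optimistic bilevel program is the problem

$$(P_o)\qquad \text{minimize }\varphi_o(x)\ \text{ subject to }\ x\in X:=\Omega_1\cap\psi_1^{-1}(\Lambda_1),$$

whose objective is the two-level value function given by

$$\begin{aligned}
\varphi_o(x)&:=\inf_y\{F(x,y)\mid y\in S(x)\}, & S(x)&:=\{y\in K(x)\mid f(x,y)\le\varphi(x)\},\\
\varphi(x)&:=\inf_y\{f(x,y)\mid y\in K(x)\}, & K(x)&:=\{y\mid (x,y)\in\Omega_2\cap\psi_2^{-1}(\Lambda_2)\}.
\end{aligned}$$

Here $x\in\mathbb R^n$ and $y\in\mathbb R^m$, the functions $F,f,\psi_1,\psi_2$ are continuous, and the sets $\Omega_i,\Lambda_i$ are nonempty and closed. We denote by $S_o(x)$ the set of minimizers of $F(x,\cdot)$ on $S(x)$. Maximizing $F(x,\cdot)$ instead gives the pessimistic value function $\varphi_p$. For $z=(x,y)\in\operatorname{gph}K$ put

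$$M(z):=\bigcup_{u\in N_{\Lambda_2}(\psi_2(z))}\partial\langle u,\psi_2\rangle(z)+N_{\Omega_2}(z).$$

Under calmness and coderivative conditions recalled in Section 3, Zemkoho [26, Theorem 3.2] proved that $\varphi_o$ is Lipschitz near $\bar x$ and that every $x^*\in\partial\varphi_o(\bar x)$ satisfies

$$\begin{gathered}
\Big(x^*+r\sum_{s=1}^{n+1}\eta_s\xi_s,\,0\Big)\in\partial F(\bar x,y)+r\partial f(\bar x,y)+M(\bar x,y),\\
(\xi_s,0)\in\partial f(\bar x,y_s)+M(\bar x,y_s),\qquad s=1,\dots,n+1,
\end{gathered}\tag{1.1}$$

for some $y\in S_o(\bar x)$, $y_s\in S(\bar x)$, $r\ge0$, vectors $\xi_s$ and convex weights $\eta_s$. The theorem also appears in Dempe, Mordukhovich and Zemkoho [7], and the smooth case is treated in [5, 6].

The theorem has two weaknesses. It requires calmness of the value function constraint jointly in $(x,y)$, and even the weaker partial calmness of Ye and Zhu [25] can fail for lower-level problems that are linear in $y$ [15]. Moreover, under all of its hypotheses, every vector $x^*$ may satisfy (1.1). We address both points.

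1. We replace joint calmness by *fiberwise calmness*, an error bound in $y$ for almost every fixed $x$. It holds without any constraint qualification if the lower-level problem is polyhedral in $y$. Theorem 3.3 gives a multiplier rule almost everywhere and, if the exceptional set has $\sigma$-finite $(n-1)$-dimensional measure, a test for Lipschitz continuity. The hypotheses of [26, Theorem 3.2] imply all conditions of this test.
2. For definable data, for jointly convex data, or under a similar error bound for $S_o$, the test is necessary and sufficient. If $\varphi_o$ is Lipschitz, the Clarke subdifferential is then given by an equality.
3. If $S$ is Lipschitz-like and fiberwise calmness holds, we compute the convexified coderivative of $S$ (Theorem 3.5). Under joint calmness this gives a pointbased estimate that strictly improves (1.1) (Theorem 3.6). For smooth inequality constraints satisfying the Mangasarian–Fromovitz condition, the pointbased coderivative estimate can be made compact (Theorem 3.8).

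Our equalities for general data involve limits over nearby parameters, and they concern the Clarke subdifferential rather than the basic one.

Fiberwise calmness is a local form of weak sharp minimality [2]. It excludes smooth, unconstrained, strongly convex lower levels. Our results therefore complement the recent work on smooth problems with growth of quadratic type [3, 12, 13, 24]. In particular, Yang, Jiang and Yue [24] construct a conservative field containing the Clarke subdifferential, for definable data with a fixed convex feasible set and a uniform residual bound.

Several tools are borrowed. Penalizing the value function constraint goes back to [25], and differences of two penalized value functions are used in [12, 24]. We use countably many local penalizations at once. The Lipschitz test adapts the classical argument for generalized absolutely continuous functions [22]. Mehlitz and Minchenko [14] pass from lower semicontinuity of $S$ to its Lipschitz-like property for smooth data, under a condition of constant rank type. Inner calmness is used to reverse subdifferential inclusions in [1, 23], and convexified coderivatives are studied in [19].

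Section 2 collects the tools. Section 3 treats the optimistic problem and Section 4 the pessimistic one.

## 2. Tools from variational analysis

We follow [16, 21]. Norms are Euclidean, $\mathbb B$ is the closed unit ball, $d$ denotes distance, and $[t]_+:=\max\{t,0\}$. The symbols $\widehat\partial$, $\partial$ and $\bar\partial=\operatorname{co}\partial$ denote the Fréchet, basic and Clarke subdifferentials. The Fréchet and basic normal cones are $\widehat N$ and $N$, and

$$D^*S(z)(b):=\{w\mid (w,-b)\in N_{\operatorname{gph}S}(z)\}.$$

If $\Omega$ is locally closed at $z\in\Omega$, then $\widehat\partial d(\cdot,\Omega)(z)=\widehat N_\Omega(z)\cap\mathbb B$, the same holds for the basic constructions, and every basic normal is a limit of proximal normals at nearby points.

The mapping $S$ is *Lipschitz-like* around $(\bar x,\bar y)\in\operatorname{gph}S$ with modulus $\ell$ if there is a neighborhood $V$ of $\bar y$ such that

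$$S(x)\cap V\subseteq S(x')+\ell\|x-x'\|\mathbb B\quad\text{for all }x,x'\text{ near }\bar x.$$

Fixing $x'=\bar x$ gives *calmness*. We call $S_o$ *inner semicompact* at $\bar x$ if some compact set meets $S_o(x)$ for all $x$ near $\bar x$. This is the usual sequential notion together with attainment of the minimum, which is presupposed in [26].

If $v$ is Lipschitz near $\bar x$ and $\mathcal N$ is any Lebesgue null set containing its points of nondifferentiability near $\bar x$, then [4, Theorem 2.5.1]

$$\bar\partial v(\bar x)=\operatorname{co}\{\lim\nabla v(x_k)\mid x_k\to\bar x,\ x_k\notin\mathcal N\}.\tag{2.1}$$

For a set-valued mapping $\Psi$ we define

$$\operatorname*{ess\,Limsup}_{x\to\bar x}\Psi(x):=\bigcap_{\mathcal N\text{ null}}\ \operatorname*{Limsup}_{x\to\bar x,\ x\notin\mathcal N}\Psi(x).$$

The intersected sets are closed. By Lindelöf's theorem countably many of them suffice, so the intersection is attained at one null set and at every larger one. We call $\Psi$ *essentially bounded* near $\bar x$ if $\Psi(x)\subseteq c\mathbb B$ for some $c$ and almost all $x$ near $\bar x$.

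A vector $x^*$ is the *approximate gradient* of $v$ at $x$ if $v(x')-v(x)-\langle x^*,x'-x\rangle=o(\|x'-x\|)$ along a measurable set of density one at $x$. It is unique and equals $\nabla v(x)$ when the latter exists.

We also use the following facts.

- A Lipschitz function $u$ on $\mathbb R$ maps a measurable set $I$ to a set of measure at most $\int_I|u'|$.
- A subset of $\mathbb R^n$ of $\sigma$-finite $\mathcal H^{n-1}$ measure meets almost every line of a given direction in a countable set [10, 2.10.25].
- If $\operatorname{gph}P$ is a finite union of convex polyhedra, there is $\kappa$ with $P(u)\subseteq P(0)+\kappa\|u\|\mathbb B$ for all small $u$ [20].
- A set-valued mapping definable in an o-minimal structure, for instance a semialgebraic one, has a definable selection on its domain. Almost every point of the domain of a definable function is an interior point at which the function is differentiable [8].

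Finally, introduce the constraint residual

$$R(z):=d(z,\Omega_2)+d(\psi_2(z),\Lambda_2).$$

For $G$ and $\psi_2$ Lipschitz near $z\in\operatorname{gph}K$, put

$$\mathcal LG(z):=\bigcup_{\rho\ge0}\widehat\partial(G+\rho R)(z).$$

The basic sum and chain rules [21, Corollary 10.9 and Theorem 10.49] give

$$\mathcal LG(z)\subseteq\bigcup_{\rho\ge0}\partial(G+\rho R)(z)\subseteq\partial G(z)+M(z).\tag{2.2}$$

If $G,\psi_2$ are $C^1$ and $\Omega_2,\Lambda_2$ are convex, both inclusions are equalities, so $\mathcal LG(z)$ is the set of gradients of the Lagrangian. The definition gives $\mathcal LG_1+\mathcal LG_2\subseteq\mathcal L(G_1+G_2)$ and $\mathcal L(rG)=r\mathcal LG$ for $r>0$. Each $z^*\in\mathcal LG(z)$ satisfies

$$G(z')-G(z)\ge\langle z^*,z'-z\rangle-o(\|z'-z\|),\qquad z'\in\operatorname{gph}K.\tag{2.3}$$

## 3. The optimistic bilevel programming problem

Consider the mappings

$$\begin{aligned}
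\Phi^K(u)&:=\{z\in\Omega_2\mid\psi_2(z)+u\in\Lambda_2\},\\
\Phi^S(u)&:=\{(x,y)\in\operatorname{gph}K\mid f(x,y)-\varphi(x)+u\le0\},
\end{aligned}$$

and the qualification conditions

$$(x^*,0)\in M(\bar x,y)\ \Longrightarrow\ x^*=0,\tag{3.1}$$

$$(x^*,0)\in r\partial(f-\varphi)(\bar x,y)+M(\bar x,y),\ r\ge0\ \Longrightarrow\ x^*=0.\tag{3.2}$$

Besides Lipschitz data and inner semicompactness of $S_o$, the theorem of [26] assumes (3.1) and calmness of $\Phi^K$ for all $y\in S(\bar x)$, and (3.2) and calmness of $\Phi^S$ for all $y\in S_o(\bar x)$. Its proof shows that $S$ is then Lipschitz-like around $(\bar x,y)$ for all $y\in S_o(\bar x)$. Those hypotheses therefore imply the following two.

**(B1)** $S_o$ is inner semicompact at $\bar x$. For each $y\in S_o(\bar x)$, the functions $F,f,\psi_2$ are Lipschitz near $(\bar x,y)$ and $S$ is Lipschitz-like around $(\bar x,y)$.

**(B2)** $\Phi^K$ and $\Phi^S$ are calm at $(0,\bar x,y)$ for each $y\in S_o(\bar x)$.

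Our basic assumption is weaker still. We say that *fiberwise calmness* holds at $(x,y)\in\operatorname{gph}S$ if there is $\kappa>0$ such that

$$d(y',S(x))\le\kappa\big([f(x,y')-\varphi(x)]_++R(x,y')\big)\quad\text{for all }y'\text{ near }y.\tag{3.3}$$

The parameter $x$ is fixed. Both $\kappa$ and the neighborhood may depend arbitrarily on $(x,y)$.

**(A)** There are an open ball $U$ centered at $\bar x$, an open set $W\subseteq\mathbb R^n\times\mathbb R^m$ and a null set $Z\subseteq\mathbb R^n$ such that:

- $F,f,\psi_2$ are locally Lipschitz on $W$;
- $S_o^W(x):=\{y\in S_o(x)\mid(x,y)\in W\}$ is nonempty for all $x\in U$;
- (3.3) holds whenever $x\in U\setminus Z$ and $y\in S_o^W(x)$.

Let $\Sigma(x,y)$ be the set of all $x^*$ for which there are $\xi\in\mathbb R^n$ and $r>0$ with

$$(\xi,0)\in\mathcal Lf(x,y),\qquad(x^*+r\xi,0)\in\mathcal L(F+rf)(x,y),\tag{3.4}$$

and put

$$\Sigma(x):=\bigcap_{y\in S_o^W(x)}\Sigma(x,y).$$

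If (3.4) holds for one $r$, it holds for all larger $r$. By (2.2), it implies (1.1) at $x$ with $y_s=y$ and no convex combination. It involves neither $\varphi$ nor its subdifferential. For $C^1$ data and constraints $g(x,y)\le0$, it reads

$$(x^*,0)=\nabla F+\nabla g^\top(\beta-r\gamma),$$

where $\gamma$ is a lower-level Lagrange multiplier, $\beta\ge0$ and $\langle\beta,g\rangle=0$.

We record one consequence of (3.4). Let $S$ be Lipschitz-like around $z=(x,y)$, let $\varphi$ be differentiable at $x$, and let $x^*\in\Sigma(z)$. Apply (2.3) to $f$ along points $(x',y')\in\operatorname{gph}S$ with $\|y'-y\|\le\ell\|x'-x\|$. Since $f=\varphi$ on $\operatorname{gph}S$, this gives $\xi=\nabla\varphi(x)$. Applying (2.3) to $F+rf$ then yields

$$F(z')-F(z)\ge\langle x^*,x'-x\rangle-o(\|z'-z\|),\qquad z'\in\operatorname{gph}S.\tag{3.5}$$

One of our conditions for equality is the analogue of (3.3) at a point $y\in S_o(x)$:

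$$d(y',S_o(x))\le\kappa\big([F(x,y')-\varphi_o(x)]_++[f(x,y')-\varphi(x)]_++R(x,y')\big)\quad\text{for }y'\text{ near }y.\tag{3.6}$$

It follows from (3.3) whenever $S(x)$ is a singleton.

**Proposition 3.1** (validity of the assumptions).

(i) *Let $\Omega_2,\Lambda_2$ be finite unions of convex polyhedra, and let $f(x,\cdot)$ and $\psi_2(x,\cdot)$ be piecewise affine. Then (3.3) holds at every $y\in S(x)$. If $F(x,\cdot)$ is also piecewise affine, (3.6) holds at every $y\in S_o(x)$.*

(ii) *Under (B1), the functions $\varphi$ and $\varphi_o$ are Lipschitz near $\bar x$. Under (B1) and (B2), assumption (A) holds with $Z=\emptyset$, and $\Sigma$ is essentially bounded near $\bar x$.*

*Proof.* (i) The mapping

$$P(a,b,t):=\{y'\mid(x,y')+a\in\Omega_2,\ \psi_2(x,y')+b\in\Lambda_2,\ f(x,y')\le\varphi(x)+t\}$$

has a graph that is a finite union of convex polyhedra, and $P(0)=S(x)$. Each $y'$ lies in some $P(a,b,t)$ with $\|a\|+\|b\|+|t|$ equal to the bracket in (3.3). This bracket is small for $y'$ near $y$, so [20] gives (3.3). Adding the inequality $F(x,y')\le\varphi_o(x)+t'$ gives (3.6).

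(ii) Fix $\bar z=(\bar x,\bar y)$ with $\bar y\in S_o(\bar x)$. For $x,x'$ near $\bar x$ there are $y\in S(x)$ near $\bar y$ and $y'\in S(x')$ with $\|y-y'\|\le\ell\|x-x'\|$. Hence $\varphi$ is Lipschitz near $\bar x$, and $\varphi_o$ is upper semicontinuous at $\bar x$. Consequently,

$$x_k\to\bar x,\quad S_o(x_k)\ni y_k\to y\quad\Longrightarrow\quad y\in S_o(\bar x).\tag{3.7}$$

Let $Y$ be a compact set meeting $S_o(x)$ for all $x$ near $\bar x$. Cover $\{\bar x\}\times(S_o(\bar x)\cap Y)$ by finitely many small open neighborhoods of its points, and call their union $W$. By (3.7), $(x,y)\in W$ whenever $x$ is near $\bar x$ and $y\in S_o(x)\cap Y$.

Let $L$ and $\ell$ be common moduli of $F$ and $S$ on these neighborhoods. Comparing $y\in S_o(x)\cap Y$ with a nearest point of $S(x')$ shows that $\varphi_o$ is Lipschitz near $\bar x$. By (3.5), $\Sigma(x)\subseteq L(1+\ell)\mathbb B$ at nearby points of differentiability of $\varphi$.

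Now assume (B2). Calmness of $\Phi^K$ and projection onto $\Omega_2$ give $d(z,\operatorname{gph}K)\le\kappa_1R(z)$ near $\bar z$. Calmness of $\Phi^S$ gives $d(z,\operatorname{gph}S)\le\kappa(f(z)-\varphi(x))$ for $z\in\operatorname{gph}K$ near $\bar z$. Since $f-\varphi$ is Lipschitz, projection onto $\operatorname{gph}K$ yields a constant $\rho$ with

$$d(z,\operatorname{gph}S)\le\kappa\big(f(z)-\varphi(x)+\rho R(z)\big)\quad\text{for }z=(x,y)\text{ near }\bar z.\tag{3.8}$$

The Lipschitz-like property gives

$$d(y,S(x))\le(1+\ell)\,d((x,y),\operatorname{gph}S)\quad\text{for }(x,y)\text{ near }\bar z.\tag{3.9}$$

Thus (3.3) holds at all points of $\operatorname{gph}S$ near $\bar z$. Taking the neighborhoods that form $W$ small enough proves (A). □

The estimates (3.8) and (3.9) use only the hypotheses on $f,\psi_2,S,\Phi^K,\Phi^S$ at $\bar z$. The next lemma replaces the missing uniformity in (3.3) by countability.

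**Lemma 3.2** (countable exact penalization). *Under (A), there are Lipschitz functions $\alpha_j,v_j:\mathbb R^n\to\mathbb R$, $j\in\mathbb N$, with the following property. For all $x\in U\setminus Z$ and $y\in S_o^W(x)$ there is $j$ such that*

$$\alpha_j(x)=\varphi(x),\qquad v_j(x)=\varphi_o(x),$$

*and such that $\nabla v_j(x)\in\Sigma(x,y)$ if $\alpha_j$ and $v_j$ are differentiable at $x$.*

*Proof.* Enumerate the triples $(Q,V,r)$, where $r$ is a positive integer and $Q,V$ are closed balls with rational centers and radii such that $Q\times V\subseteq W$. For the $j$th triple and $x\in Q$, define

$$\alpha_j(x):=\min_{y\in V}\,(f+rR)(x,y),\qquad\beta_j(x):=\min_{y\in V}\,\big(F+rf+r(r+1)R\big)(x,y).$$

These functions are Lipschitz on $Q$. Extend them to Lipschitz functions on $\mathbb R^n$ and set $v_j:=\beta_j-r\alpha_j$.

Fix $x$ and $y$ as in the statement. Let $L$ be a Lipschitz constant of $f(x,\cdot)$ and $F(x,\cdot)$ near $y$, and take an integer $r\ge L\kappa$. For $y'$ near $y$, a nearest point of $S(x)$ is also near $y$. Evaluating $f$ and $F$ at that point and using (3.3), we get

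$$\max\{\varphi(x)-f,\ \varphi_o(x)-F\}\le r\big([f-\varphi(x)]_++R\big)\quad\text{at }(x,y').$$

The first bound implies $f+rR\ge\varphi(x)$, and hence $[f-\varphi(x)]_+\le f-\varphi(x)+rR$. The second bound now gives

$$F+rf+r(r+1)R\ge\varphi_o(x)+r\varphi(x)\quad\text{at }(x,y').$$

Both resulting inequalities are equalities at $y'=y$.

Choose rational balls with $(x,y)\in\operatorname{int}(Q\times V)$ and $Q\times V\subseteq W$, with $V$ so small that both inequalities hold on $V$. For the corresponding index, $\alpha_j(x)=\varphi(x)$ and $v_j(x)=\varphi_o(x)$. The functions

$$f+rR-\alpha_j\qquad\text{and}\qquad F+rf+r(r+1)R-\beta_j$$

are nonnegative on $Q\times V$ and vanish at $(x,y)$. If $\alpha_j$ and $v_j$ are differentiable at $x$, it follows that

$$(\nabla\alpha_j(x),0)\in\mathcal Lf(x,y),\qquad(\nabla\beta_j(x),0)\in\mathcal L(F+rf)(x,y).$$

This is (3.4) with $\xi=\nabla\alpha_j(x)$ and $x^*=\nabla v_j(x)$. □

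We can now state the main result.

**Theorem 3.3** (sensitivity analysis of the two-level value function under fiberwise calmness). *Let (A) hold.*

(i) *For almost every $x\in U$, the approximate gradient of $\varphi_o$ at $x$ exists and belongs to $\Sigma(x)$. If $\varphi_o$ is Lipschitz near $\bar x$, then*

$$\partial\varphi_o(\bar x)\subseteq\bar\partial\varphi_o(\bar x)\subseteq\operatorname{co}\operatorname*{ess\,Limsup}_{x\to\bar x}\Sigma(x).\tag{3.10}$$

(ii) *Let $Z$ have $\sigma$-finite $\mathcal H^{n-1}$ measure. If $\varphi_o$ is continuous near $\bar x$ and $\Sigma$ is essentially bounded near $\bar x$, then $\varphi_o$ is Lipschitz near $\bar x$.*

(iii) *Suppose that one of the following holds:*

- (a) *for almost every $x\in U$, the bound (3.6) holds at some $y\in S_o^W(x)$;*
- (b) *$F,f,\psi_2,\Omega_2,\Lambda_2$ are definable in one o-minimal structure;*
- (c) *$F$, $f$ and $\operatorname{gph}K$ are convex.*

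*Then $\Sigma(x)$ is a singleton for almost every $x\in U$. If $\varphi_o$ is Lipschitz near $\bar x$, then $\Sigma$ is essentially bounded near $\bar x$ and*

$$\bar\partial\varphi_o(\bar x)=\operatorname{co}\operatorname*{ess\,Limsup}_{x\to\bar x}\Sigma(x).\tag{3.11}$$

*In particular, for $Z$ as in (ii), the two conditions in (ii) are necessary and sufficient for Lipschitz continuity near $\bar x$.*

*Proof.* (i) Each set $\{\varphi<t\}$ is a projection of a $\sigma$-compact set, so $\varphi$ and $\operatorname{gph}S$ are Borel. Each set $\{\varphi_o<t\}$ is then a projection of a Borel set, so $\varphi_o$ is Lebesgue measurable. By Lemma 3.2, the measurable sets

$$E_j:=\{x\in U\mid\varphi_o(x)=v_j(x)\}$$

cover $U\setminus Z$.

Let $\mathcal N$ be the null set consisting of $Z$, the points where some $\alpha_j$ or $v_j$ is not differentiable, and the points of each $E_j$ that are not density points of $E_j$. At every $x\in E_j\setminus\mathcal N$, the approximate gradient of $\varphi_o$ is $\nabla v_j(x)$. By its uniqueness and Lemma 3.2, it belongs to $\Sigma(x,y)$ for every $y\in S_o^W(x)$. Formula (2.1) gives (3.10).

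(ii) Shrink $U$ and enlarge $\mathcal N$ so that $\varphi_o$ is continuous on $U$ and $\Sigma(x)\subseteq c\mathbb B$ on $U\setminus\mathcal N$. Then $\|\nabla v_j\|\le c$ on $E_j\setminus\mathcal N$.

Fix a direction. Almost every line with this direction meets $Z$ in a countable set and $\mathcal N$ in a set of length zero. Let $I=[x,x']\subseteq U$ lie on such a line, and put

$$I_j:=(I\cap E_j)\setminus\bigcup_{i<j}E_i.$$

These sets are Borel, because the $E_j$ are now relatively closed in $U$. The image $\varphi_o(I)$ is an interval. Up to a countable set, it is covered by the sets $v_j(I_j)$. Writing $|\cdot|$ for one-dimensional outer measure, we obtain

$$|\varphi_o(x)-\varphi_o(x')|\le\sum_j|v_j(I_j)|\le c\sum_j|I_j|\le c\|x-x'\|.$$

By continuity this extends to all segments in $U$ with the given direction, and the direction was arbitrary.

(iii) By (i) and (2.1), it suffices to show that $\Sigma(x)$ has at most one element for almost every $x$.

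We first give a test. Let $y\in S_o^W(x)$, and let $D\ni x$ be a set whose tangent cone at $x$ is $\mathbb R^n$. Suppose that $\varphi$ and $\varphi_o$ agree on $D$ with functions $\alpha$ and $v$ differentiable at $x$, and that

$$d(y,S_o(x'))=O(\|x'-x\|)\quad\text{as }x'\to x\text{ in }D.\tag{3.12}$$

Let $x^*,\xi,r$ satisfy (3.4). Apply (2.3) at $(x',y')$, where $y'$ is a point of $S_o(x')$ nearest to $y$. For $x'\in D$ we get

$$\begin{aligned}
\alpha(x')-\alpha(x)&\ge\langle\xi,x'-x\rangle-o(\|x'-x\|),\\
(v+r\alpha)(x')-(v+r\alpha)(x)&\ge\langle x^*+r\xi,x'-x\rangle-o(\|x'-x\|).
\end{aligned}$$

Every direction is tangent to $D$, so $\xi=\nabla\alpha(x)$ and $x^*=\nabla v(x)$. Thus $\Sigma(x,y)$, and hence $\Sigma(x)$, has at most one element.

In case (a), take $j,k\in\mathbb N$ and rational closed balls with $Q\times V\subseteq W$. Let $D$ consist of those $x\in U\cap Q$ for which

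- $\varphi(x)=\alpha_j(x)$ and $\varphi_o(x)=v_j(x)$;
- $S_o(x)\cap V\ne\emptyset$;
- the inequality in (3.6) holds with $\kappa=k$ for all $y'\in V$.

These countably many sets cover almost all of $U$. Almost every $x\in D$ is a density point of the closure of $D$, so the tangent cone to $D$ at $x$ is $\mathbb R^n$. We may also assume that $\alpha_j$ and $v_j$ are differentiable at $x$.

Take $y\in S_o(x)\cap V$. For $x'\in D$,

$$d(y,S_o(x'))\le k\big([F(x',y)-v_j(x')]_++[f(x',y)-\alpha_j(x')]_++R(x',y)\big).$$

The right-hand side is Lipschitz in $x'\in Q$ and vanishes at $x$. So (3.12) holds and the test applies.

In case (b), for each rational product $Q\times V\subseteq W$ choose a definable selection of $x\mapsto S_o(x)\cap V$ on its domain in $U\cap Q$. Almost every point $x$ of this domain is an interior point at which the selection, $\varphi$ and $\varphi_o$ are differentiable. The test applies with $D$ a neighborhood of $x$.

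In case (c), convexity removes the remainder in (2.3). Hence (3.4) implies that $\xi$ is a subgradient of the convex function $\varphi$ at $x$, and that $x^*+r\xi$ is a subgradient at $x$ of the convex function

$$x'\mapsto\inf_{y'\in K(x')}(F+rf)(x',y').$$

Outside one null set, $\varphi$ and all these functions with integer $r$ have at most one subgradient. Any two elements of $\Sigma(x,y)$ satisfy (3.4) with a common integer $r$, so they coincide. □

For example, let the lower-level problem be

$$\min_y\{\langle c(x),y\rangle\mid A(x)y\le b(x)\}$$

with locally Lipschitz coefficients, and let $F$ be locally Lipschitz and piecewise affine in $y$. If $S_o(x)\ne\emptyset$ near $\bar x$, then (A) holds with $Z=\emptyset$, and so does (a). All of Theorem 3.3 applies, without a Slater, rank or boundedness condition.

**Remark 3.4** (scope of the assumptions).

(i) *Theorem 3.3 applies where (1.1) is false.* Let $F=y$ and $f=|x||y-x|+(y-x)^2$ on $\mathbb R^2$, without constraints. Then $\varphi_o(x)=x$, but $\partial f(0,0)=\{0\}$, so (1.1) has no solution at $\bar x=0$. Assumption (A) holds with $Z=\{0\}$, and $\Sigma(x)=\{1\}$ for $x\ne0$.

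(ii) *Fiberwise calmness is necessary when $S(x)=\{y\}$.* Suppose that (3.4) is solvable for each of the $2m$ objectives $F=\pm y_i$. Restricting the Fréchet inequalities to the fixed parameter $x$ gives

$$\max_i|y_i'-y_i|-o(\|y'-y\|)\le C\big([f(x,y')-\varphi(x)]_++R(x,y')\big)$$

for some $C$. This implies (3.3).

(iii) *The hypotheses of part (ii) cannot be dropped.* For $f=xy$, $K(x)=[-1,1]$ and $F=y$, we have $\Sigma(x)=\{0\}$ for $x\ne0$, but $\varphi_o$ jumps at $0$. Next let $c$ be the Cantor function, extended by constants, and take $f=d(\cdot,\operatorname{gph}c)$ and $F=y$ without constraints. Off the Cantor set, (3.3) holds and $\Sigma(x)=\{0\}$. Yet $\varphi_o=c$ is not Lipschitz, so a null set $Z$ is not enough.

(iv) *Equality (3.11) can fail without (a), (b) or (c).* The Koch curve $\zeta:[0,1]\to\mathbb R^2$ satisfies $\|\zeta(x)-\zeta(x')\|\ge c|x-x'|^\theta$ for some $c>0$ and $\theta<1$. Its graph therefore has tangent cones contained in $\{0\}\times\mathbb R^2$. For $f=0$ and $F=d(\cdot,\operatorname{gph}\zeta)$ without constraints, we get $\varphi_o(x)=0$ and $\Sigma(x)=[-1,1]$ on $(0,1)$.

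We turn to the basic subdifferential, for which a single $y\in S_o(\bar x)$ should be retained. Let $\Theta(z,b)$ be the set $\Sigma(z)$ formed with the objective $\langle b,y\rangle$. It consists of all $w$ such that

$$(\xi,0)\in\mathcal Lf(z),\qquad(w+r\xi,-b)\in r\mathcal Lf(z)$$

for some $\xi$ and $r>0$. Put

$$\overline\Theta(\bar z,\bar b):=\operatorname*{ess\,Limsup}_{(z,b)\to(\bar z,\bar b),\ z\in\operatorname{gph}S}\Theta(z,b),$$

where the discarded null sets are sets of parameters $x$.

**Theorem 3.5** (the convexified coderivative of the solution mapping). *Let $f,\psi_2$ be Lipschitz near $\bar z\in\operatorname{gph}S$, and let $S$ be Lipschitz-like around $\bar z$. Suppose that (3.3) holds at all $(x,y)\in\operatorname{gph}S$ near $\bar z$ with $x$ outside a null set. Then, for every $\bar b$, the set $\overline\Theta(\bar z,\bar b)$ is compact and*

$$\overline\Theta(\bar z,\bar b)\subseteq D^*S(\bar z)(\bar b)\subseteq\operatorname{co}\overline\Theta(\bar z,\bar b).\tag{3.13}$$

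*If (B1) holds and these assumptions hold at every $(\bar x,y)$ with $y\in S_o(\bar x)$, then*

$$\partial\varphi_o(\bar x)\subseteq\bigcup_{y\in S_o(\bar x)}\ \bigcup_{(a,b)\in\partial F(\bar x,y)}\big(a+\operatorname{co}\overline\Theta((\bar x,y),b)\big).\tag{3.14}$$

*Proof.* As in Proposition 3.1, $\varphi$ is Lipschitz near $\bar x$, so $\operatorname{gph}S$ is locally closed. Fix a null set $\mathcal N$ that realizes $\overline\Theta(\bar z,\bar b)$ and contains the nearby points of nondifferentiability of $\varphi$. For $z\in\operatorname{gph}S$ near $\bar z$ with $x\notin\mathcal N$, inequality (3.5) gives

$$w\in\Theta(z,b)\ \Longrightarrow\ (w,-b)\in\widehat N_{\operatorname{gph}S}(z)\ \Longrightarrow\ \|w\|\le\ell\|b\|.\tag{3.15}$$

This proves compactness and the first inclusion.

Let $w\in D^*S(\bar z)(\bar b)$. Choose proximal normals $(w_k,-b_k)\to(w,-\bar b)$ to $\operatorname{gph}S$ at points $z_k=(x_k,y_k)\to\bar z$. Fix a large $k$. For some $\sigma>0$,

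$$\langle w_k,x-x_k\rangle-\langle b_k,y-y_k\rangle\le\sigma\|(x,y)-z_k\|^2\quad\text{on }\operatorname{gph}S.$$

Define

$$G(y):=\langle b_k,y-y_k\rangle+(\sigma+1)\|y-y_k\|^2,\qquad v(x):=\min_{y\in S(x)}G(y).$$

The minimum is attained for $x$ near $x_k$, say at $y(x)$, and

$$v(x)\ge\langle w_k,x-x_k\rangle-\sigma\|x-x_k\|^2+\|y(x)-y_k\|^2.$$

Thus $v(x_k)=0$ and $w_k\in\widehat\partial v(x_k)$. The Lipschitz-like property gives $v(x)\le O(\|x-x_k\|)$. Therefore $y(x)\to y_k$ as $x\to x_k$, and $v$ is Lipschitz near $x_k$.

Theorem 3.3(i), applied at $x_k$ with the objective $G$, gives

$$\nabla v(x)\in\Theta\big((x,y(x)),\nabla G(y(x))\big)\quad\text{for almost every }x\text{ near }x_k.$$

By (2.1) and Carathéodory's theorem, $w_k$ is a convex combination of $n+1$ limits of such gradients, taken along sequences $x\to x_k$ outside $\mathcal N$. Along them, $(x,y(x))\to z_k$ and $\nabla G(y(x))\to b_k$. By (3.15) the limits have norm at most $\ell\|b_k\|$. Letting $k\to\infty$ along a subsequence and choosing diagonal sequences, we obtain $w\in\operatorname{co}\overline\Theta(\bar z,\bar b)$.

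For the last assertion, let $x_k^*\in\widehat\partial\varphi_o(x_k)$ with $x_k\to\bar x$ and $x_k^*\to x^*$. By inner semicompactness and (3.7), we may choose $S_o(x_k)\ni y_k\to y\in S_o(\bar x)$ along a subsequence. Then $(x_k^*,0)$ is a Fréchet subgradient at $(x_k,y_k)$ of $F$ plus the indicator of $\operatorname{gph}S$. The sum rule gives the standard estimate (cf. [18])

$$x^*\in a+D^*S(\bar x,y)(b)\quad\text{for some }(a,b)\in\partial F(\bar x,y).\tag{3.16}$$

Now use (3.13). □

Under joint calmness, these limits can be read off at the reference point.

**Theorem 3.6** (a pointbased estimate under joint calmness). *Let (B1) and (B2) hold, and let $x^*\in\partial\varphi_o(\bar x)$. Then there are $y\in S_o(\bar x)$ and $(a,b)\in\partial F(\bar z)$, where $\bar z=(\bar x,y)$, for which both of the following hold.*

(i) *The vector $x^*-a$ is a convex combination of $n+1$ vectors $w\in\overline\Theta(\bar z,b)$. For each of them there is one vector $\xi$ such that*

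$$\begin{gathered}
(\xi,0)\in\partial f(\bar z)+M(\bar z),\\
(w+r\xi,-b)\in r\partial f(\bar z)+M(\bar z)\quad\text{for all sufficiently large }r.
\end{gathered}\tag{3.17}$$

(ii) *System (1.1) holds with $y_1=\dots=y_{n+1}=y$.*

*Proof.* Take $y$ and $(a,b)$ from (3.16). The proof of Proposition 3.1 shows that Theorem 3.5 applies at $\bar z$, which gives the convex combination in (i).

By (3.8) and the formula for $\widehat\partial d(\cdot,\operatorname{gph}S)$, at points $z\in\operatorname{gph}S$ near $\bar z$ we have

$$\widehat N_{\operatorname{gph}S}(z)\cap\kappa^{-1}\mathbb B\subseteq\widehat\partial(f-\varphi+\rho R)(z).\tag{3.18}$$

Let $w\in\overline\Theta(\bar z,b)$. By (3.15), $(w,-b)$ is a limit of Fréchet normals $(w_k,-b_k)$ at points $z_k\to\bar z$ such that $\varphi$ is differentiable at $x_k$. We may assume that $\nabla\varphi(x_k)\to\xi$. If $t\ge0$ and $\kappa t\|(w,b)\|<1$, then (3.18) gives

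$$(\nabla\varphi(x_k),0)+t(w_k,-b_k)\in\widehat\partial(f+\rho R)(z_k)$$

for large $k$. Passing to the limit and using (2.2), we get

$$(\xi,0)+t(w,-b)\in\partial f(\bar z)+M(\bar z).$$

Since $M(\bar z)$ is a cone, the choices $t=0$ and $t=1/r$ give (3.17).

For (ii), pass to the limit in (3.18) and use the sum rule. For large $r$,

$$(x^*-a,-b)\in r\partial f(\bar z)+M(\bar z)-r\,\bar\partial\varphi(\bar x)\times\{0\}.$$

By (2.1), each element of $\bar\partial\varphi(\bar x)$ is a convex combination of $n+1$ limits $\xi=\lim\nabla\varphi(x_k)$. The Lipschitz-like property provides $S(x_k)\ni y_k\to y$. The preceding argument with $t=0$ then gives $(\xi,0)\in\partial f(\bar z)+M(\bar z)$. □

**Example 3.7** (the improvement is strict). Take $n=m=1$, no constraints, and

$$f(x,y)=\big|y-|x|\big|-2|x|,\qquad F(x,y)=cx+y.$$

Then $S(x)=\{|x|\}$ and $f-\varphi=|y-|x||$. This function dominates the distance to $\operatorname{gph}S$, and its subgradients $(p,q)$ satisfy $|p|\le|q|$. Hence all hypotheses of [26, Theorem 3.2] hold at $\bar x=0$. Moreover,

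$$\partial f(0,0)=\{(\pm(2+s),s)\mid|s|\le1\}.$$

System (1.1) allows $x^*=c\pm(2r-1)-r\bar\xi$ for any $r\ge1$ and $\bar\xi\in[-2,2]$, which is all of $\mathbb R$. System (3.17) with $b=1$ allows only $w=\pm1$. Theorem 3.6 therefore gives $c+[-1,1]$, which equals $\partial\varphi_o(0)$. The example also shows that the convex combination in Theorem 3.6(i) cannot be omitted.

For an unconstrained lower level and $b\ne0$, no solution $w$ of (3.17) can be excluded using only an outer bound for $\partial f(\bar z)$. Indeed, for $\tau>0$ take

$$f=\langle\xi,x\rangle+\tau[\langle w,x\rangle-\langle b,y\rangle]_+,\qquad F=\langle b,y\rangle.$$

Then (B1) and (B2) hold, $\partial f(0,0)$ is the segment from $(\xi,0)$ to $(\xi,0)+\tau(w,-b)$, and $\varphi_o(x)=\langle w,x\rangle$.

For smooth inequality constraints more can be said. The next result is related to the identification of active faces [9].

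**Theorem 3.8** (smooth inequality constraints). *Let $\Omega_2=\mathbb R^n\times\mathbb R^m$, $\Lambda_2=\mathbb R^p_-$ and $\psi_2=g$, with $f,g$ of class $C^1$ near $\bar z\in\operatorname{gph}S$. Assume that the Mangasarian–Fromovitz condition with respect to $y$ holds at $\bar z$, that $S$ is Lipschitz-like around $\bar z$, and that $\Phi^S$ is calm at $(0,\bar z)$. Let $\bar\Lambda$ be the set of lower-level Lagrange multipliers at $\bar z$, and put*

$$\Gamma:=\{u\in\mathbb R^p_-\mid\langle\gamma,u\rangle=0\text{ for some }\gamma\in\bar\Lambda\}.$$

*Then $\operatorname{gph}S=g^{-1}(\Gamma)$ near $\bar z$, and*

$$D^*S(\bar z)(b)\subseteq\{\nabla_xg(\bar z)^\top\mu\mid\mu\in N_\Gamma(g(\bar z)),\ b+\nabla_yg(\bar z)^\top\mu=0\}.\tag{3.19}$$

*The right-hand side is compact. Equality holds if the full gradients $\nabla g_i(\bar z)$ of the active constraints are linearly independent.*

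*Proof.* The Mangasarian–Fromovitz condition makes $\Phi^K$ calm and $\bar\Lambda$ nonempty and compact. It also gives uniformly bounded multipliers at nearby lower-level solutions.

Suppose that $z_k\to\bar z$ in $\operatorname{gph}S$ with $g(z_k)\notin\Gamma$. Along a subsequence, the active set at $z_k$ is constant and the multipliers converge to some $\gamma\in\bar\Lambda$. Then $\langle\gamma,g(z_k)\rangle=0$, a contradiction.

Conversely, let $(x,y)$ be near $\bar z$ with $g(x,y)\in\Gamma$. Choose $\gamma\in\bar\Lambda$ with $\langle\gamma,g(x,y)\rangle=0$, put $L_\gamma:=f+\langle\gamma,g\rangle$, and let $y'\in S(x)$ be nearest to $y$. By (3.8) and (3.9), with $\kappa':=\kappa(1+\ell)$,

$$\|y-y'\|\le\kappa'\big(f(x,y)-f(x,y')\big)\le\kappa'\big(L_\gamma(x,y)-L_\gamma(x,y')\big).$$

Since $\nabla_yL_\gamma(\bar z)=0$, we have $\|\nabla_yL_\gamma\|\le1/(2\kappa')$ near $\bar z$, uniformly in $\gamma\in\bar\Lambda$. Hence $y=y'\in S(x)$.

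We next prove that

$$\mu\in N_\Gamma(g(\bar z)),\quad\nabla_yg(\bar z)^\top\mu=0\quad\Longrightarrow\quad\mu=0.\tag{3.20}$$

The set $\Gamma$ is a finite union of faces of $\mathbb R^p_-$. Thus $\mu\in\widehat N_\Gamma(u)$ for some $u\in\Gamma$ with $u_i<0$ whenever $g_i(\bar z)<0$. Let $\gamma$ maximize $\langle\mu,\cdot\rangle$ on the nonempty compact set

$$\Lambda(u):=\{\gamma\in\bar\Lambda\mid\langle\gamma,u\rangle=0\}.$$

The face $\{u'\le0\mid\langle\gamma,u'\rangle=0\}$ contains $u$ and lies in $\Gamma$. Therefore $\mu_i=0$ if $u_i<0$, and $\mu_i\ge0$ if $\gamma_i=0$. It follows that $\gamma+t\mu\in\Lambda(u)$ for small $t>0$. Maximality forces $\mu=0$.

By (3.20), the chain rule [21, Theorem 6.14] applies to $g^{-1}(\Gamma)$ and gives (3.19). Condition (3.20) also gives $\|\mu\|\le C\|\nabla_yg(\bar z)^\top\mu\|$ on the closed cone $N_\Gamma(g(\bar z))$, which proves compactness. After the inactive constraints are discarded, equality follows from the change of coordinates rule [21, Exercise 6.7]. □

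**Remark 3.9** (comparison with previous work). In [7, 26], the convex combination in (1.1) is avoided under full convexity or inner semicontinuity of $S_o$. A third approach uses a difference rule for Fréchet subgradients [17]. Systems (3.4) and (3.17) need none of these hypotheses: each uses one lower-level solution and one vector $\xi$, and convexification is applied afterwards.

Theorem 3.8 covers degenerate problems that (3.2) excludes. Let $f=y$ and $g=(x-y,-x-y)$, so that $S(x)=\{|x|\}$. At the origin (3.2) fails, and (1.1) allows every $x^*$ for $F=\pm y$. Here $\Gamma=\{u\le0\mid u_1u_2=0\}$. Formulas (3.16) and (3.19) give $[-1,1]$ for $F=y$ and $\{-1,1\}$ for $F=-y$. These are exactly the basic subdifferentials of $\pm|x|$ at $0$.

For the optimality conditions, let

$$\Phi^X(u):=\{x\in\Omega_1\mid\psi_1(x)+u\in\Lambda_1\},\qquad M_X(\bar x):=\bigcup_{\lambda\in N_{\Lambda_1}(\psi_1(\bar x))}\partial\langle\lambda,\psi_1\rangle(\bar x)+N_{\Omega_1}(\bar x).$$

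**Corollary 3.10** (optimality conditions for the optimistic problem). *Let $\bar x$ be a local solution of $(P_o)$. Assume that $\psi_1$ is Lipschitz near $\bar x$ and that $\Phi^X$ is calm at $(0,\bar x)$.*

(i) *If (A) holds and $\varphi_o$ is Lipschitz near $\bar x$, for instance by Theorem 3.3(ii), then*

$$0\in\operatorname{co}\operatorname*{ess\,Limsup}_{x\to\bar x}\Sigma(x)+M_X(\bar x).$$

(ii) *If (B1) and (B2) hold, some $x^*\in-M_X(\bar x)$ satisfies both conclusions of Theorem 3.6.*

*Proof.* We have $0\in\partial\varphi_o(\bar x)+N_X(\bar x)$ by [16, Proposition 5.3], and $N_X(\bar x)\subseteq M_X(\bar x)$ by [11, Theorem 4.1]. Apply Theorem 3.3 and Theorem 3.6, respectively. □

In Example 3.7 with $X=\mathbb R$, the conditions derived from (1.1) hold at $0$ for every $c$. Those of Corollary 3.10(ii) hold exactly when $|c|\le1$, that is, when $0$ is a local solution.

## 4. The pessimistic bilevel programming problem

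We now consider

$$(P_p)\qquad\text{minimize }\varphi_p(x):=\sup_y\{F(x,y)\mid y\in S(x)\}\ \text{ subject to }\ x\in X.$$

Let $S_p(x)$ be the set of maximizers. The function $-\varphi_p$ is the optimistic value function for the objective $-F$, and its solution mapping is $S_p$.

Define $\Sigma_p(x)$ as the set of all $x^*$ such that, for every $y\in S_p(x)$ with $(x,y)\in W$, there are $\xi$ and $r>0$ with

$$(\xi,0)\in\mathcal Lf(x,y),\qquad(-x^*+r\xi,0)\in\mathcal L(-F+rf)(x,y).$$

**Theorem 4.1** (sensitivity analysis of the maximization two-level value function).

(i) *Let (A) hold for $-F$. Then Theorem 3.3 holds with $\varphi_p,\Sigma_p$ in place of $\varphi_o,\Sigma$, where (a)–(c) are imposed on the problem with objective $-F$. In particular, if one of these three conditions holds and $\varphi_p$ is Lipschitz near $\bar x$, then*

$$\bar\partial\varphi_p(\bar x)=\operatorname{co}\operatorname*{ess\,Limsup}_{x\to\bar x}\Sigma_p(x).$$

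(ii) *Let (B1) and (B2) hold for $-F$. Then $\varphi_p$ is Lipschitz near $\bar x$. Every $x^*\in\bar\partial\varphi_p(\bar x)$ is a convex combination $\sum_{t=1}^{n+1}\eta_tx_t^*$ for which there are $y_t\in S_p(\bar x)$ and $\xi_t$ satisfying, for all sufficiently large $r$,*

$$\begin{gathered}
(\xi_t,0)\in\partial f(\bar x,y_t)+M(\bar x,y_t),\\
(-x_t^*+r\xi_t,0)\in\partial(-F)(\bar x,y_t)+r\partial f(\bar x,y_t)+M(\bar x,y_t).
\end{gathered}\tag{4.1}$$

*Proof.* Approximate gradients and Clarke subdifferentials change sign with the function, so (i) follows from Theorem 3.3.

For (ii), Lipschitz continuity follows from Proposition 3.1, and $\bar\partial\varphi_p(\bar x)=-\operatorname{co}\partial(-\varphi_p)(\bar x)$. By Theorem 3.6(i), each element of $\partial(-\varphi_p)(\bar x)$ is a convex combination of vectors $a+w$, where $(a,b)\in\partial(-F)(\bar x,y)$ for some $y\in S_p(\bar x)$ and $w$ satisfies (3.17). Adding $(a,b)$ to the second inclusion in (3.17) gives (4.1) for $x_t^*=-(a+w)$. Carathéodory's theorem reduces the number of terms to $n+1$. □

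**Corollary 4.2** (optimality conditions for the pessimistic problem). *Let $\bar x$ be a local solution of $(P_p)$. Assume that $\psi_1$ is Lipschitz near $\bar x$ and that $\Phi^X$ is calm at $(0,\bar x)$.*

(i) *If (A) holds for $-F$ and $\varphi_p$ is Lipschitz near $\bar x$, then*

$$0\in\operatorname{co}\operatorname*{ess\,Limsup}_{x\to\bar x}\Sigma_p(x)+M_X(\bar x).$$

(ii) *If (B1) and (B2) hold for $-F$, there are convex weights $\eta_t$ and vectors $x_t^*,\xi_t$ and $y_t\in S_p(\bar x)$, $t=1,\dots,n+1$, satisfying (4.1) for all sufficiently large $r$ and*

$$0\in\sum_{t=1}^{n+1}\eta_tx_t^*+M_X(\bar x).$$

*Proof.* Repeat the proof of Corollary 3.10, using Theorem 4.1. □

**Remark 4.3** (comparison in the pessimistic case). The estimate in [26, Theorem 4.1(i)] uses a second family of $n+1$ lower-level solutions, and it asserts each inclusion for one value of the penalty parameter. System (4.1) needs no second family and holds for all large $r$.

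It also implies the earlier estimate. Fix a large $r$, and put $\bar\xi:=\sum_t\eta_t\xi_t$ and $\tilde x_t:=-x_t^*+r(\xi_t-\bar\xi)$. Then $x^*=-\sum_t\eta_t\tilde x_t$, and $(\tilde x_t+r\bar\xi,0)$ lies in the right-hand side of the second inclusion in (4.1). This is the system of [26], with the points $y_t$ serving as both families.
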